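\documentclass[12pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,linkcolor=blue,breaklinks=true}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tvar}{\mathrm{TVaR}^{-}_{\alpha}}
\newcommand{\sets}{\mathcal{S}}
\newcommand{\setx}{\mathcal{X}}
\newcommand{\lag}{\mathcal{L}}
\renewcommand{\geq}{\geqslant}
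\renewcommand{\leq}{\leqslant}

\begin{document}

\title{Quantile Formulation under a Random Guarantee:\\
DC Pension Plans with Inflation Risk and a Tail VaR Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pension guarantee is often nominal, whereas the member cares about purchasing power. In real terms the guarantee is then a random lower bound, and the usual quantile method does not apply. This paper extends the method to a random bound in a complete market, assuming that the pricing kernel has an atomless conditional law given the bound. We find in closed form the least price of every distribution and, when it is finite, the unique payoff with that price. The price need not be convex or monotone in the quantile function, but it is submodular. Under a growth condition, the Lagrangian problem for rank-dependent or prospect theory preferences with a tail VaR constraint, both on real wealth, is equivalent to a convex program. For H\"older continuous weighting functions, a recursion solves the constrained problem at every feasible budget, up to $\ep$ in value and capital, with polynomially many operations in $1/\ep$. Finally, for bounded payoffs and general continuous state-dependent costs, a double-crossing condition is shown to be necessary and sufficient for this convexification to hold whatever the probabilities of the states.
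\end{abstract}

\section{Introduction}

The member of a defined-contribution (DC) pension plan bears the investment risk for several decades. Two common protections are a minimum guarantee, also called a portfolio insurance (PI) constraint (see Boulier et al.\ \cite{B01}), and a limit on tail risk. Over such a horizon the unit of account matters. A guarantee is often a sum of money, while the adequacy of a pension depends on what it buys.

Mi, Xu and Yang \cite{MXY23} study a DC plan with stochastic inflation and salary under joint PI and tail Value at Risk (TVaR) constraints, and derive the optimal payoff in closed form. In their model the utility, the TVaR and the guarantee all refer to one variable, the nominal surplus over a benchmark. They point to probability weighting and $S$-shaped utility as unresolved extensions.

Their use of a single variable reflects a restriction of the quantile method itself. The method rests on Dybvig's theorem \cite{D88}: the cheapest payoff with quantile function $G$ is a decreasing function of the pricing kernel $\rho$, and its price is
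\begin{equation}\label{dybvig}
\int_0^1G(p)F_\rho^{-1}(1-p)\dd p .
\end{equation}
The linearity of \eqref{dybvig} in $G$ is what makes non-concave problems solvable. See Schied \cite{S04}, Jin and Zhou \cite{JZ08}, He and Zhou \cite{HZ11}, Xia and Zhou \cite{XZ16}, Xu \cite{X16}, Wei \cite{W18} and, for recent applications, \cite{LLS26,MPX26}. The underlying rearrangement preserves a constant lower bound but generally violates a random one. Yet a nominal guarantee is random in real terms. The same obstacle arises when a stochastic reference point is combined with a no-bankruptcy constraint, and in the partial hedging of a claim under a law-invariant criterion.

Random bounds and benchmarks can be handled when the criteria are expectations, since one can then optimize state by state; see F\"ollmer and Leukert \cite{FL99}, Tepl\'a \cite{T01}, Boyle and Tian \cite{BT07} and Liang et al.\ \cite{LLZ25}. Convex risk measures can be treated by duality, as in Rudloff \cite{R07}. Neither approach covers general probability weighting. Bernard et al.\ \cite{BMRV15} find the cheapest payoff with a prescribed \emph{joint} law with a benchmark, which leaves a function of two variables to be chosen. Bernard and Sturm \cite{BS22} extend Dybvig's theory in another direction, to incomplete markets. We know of no counterpart of \eqref{dybvig} under a general random bound.

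In this paper we supply that counterpart and use it to solve the pension problem. Write $F$ for the bound, and assume that the conditional law of $\rho$ given $F$ is atomless. There are four main results.

First (Theorem \ref{thm:price}), if a law $\mu$ stochastically dominates that of $F$, the least price of a payoff $Z\geq F$ with law $\mu$ is
\begin{equation}\label{introprice}
\be[\rho F]+\int_{\R}\int_0^\infty\sup_{s\leq z}\Big\{\bp(s<F\leq z,\ \rho>y)-\mu\big((s,z]\big)\Big\}\dd y\dd z .
\end{equation}
It is attained, uniquely when finite, by the first-passage payoff $\min\{z\geq F:r(z)\leq\rho\}$, where $r$ is explicit and need not be monotone. So every law-invariant problem under the bound reduces exactly to the choice of a function of one variable.

Second (Theorem \ref{thm:convex}), although the price \eqref{introprice} need not be convex in the quantile function, it is submodular. Under a growth condition, the Lagrangian of the pension problem has an exact convex reformulation, whatever the shapes of the utility and weighting functions. Its maximizers increase with the multipliers and are unique for all but countably many values of one multiplier.

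Third (Theorem \ref{thm:crossing}), we determine how far this convexity extends. For bounded payoffs and a family of continuous state-dependent costs, it holds for all probabilities on the family if and only if the difference of two costs never crosses a level three times. This admits a power utility of wealth in a second unit. It excludes the shortfall penalty that a TVaR constraint relative to a second benchmark would produce.

Fourth (Theorem \ref{thm:algorithm}), for H\"older continuous weighting functions we approximate the global optimum of the non-concave constrained problem at every feasible budget, with polynomial effort and without multipliers.

Several of our tools come from other fields. The integrand of \eqref{introprice} is the length of a fluid priority queue, as described by the measure-valued Skorokhod map of Atar et al.\ \cite{ABKR18}. The discrete analogue of our payoff is the classical greedy rule for scheduling unit jobs with release dates. The case where $\rho$ is an increasing function of $F$, which our assumption excludes, corresponds to the ordered couplings of Arnold et al.\ \cite{AMZ20} and Nutz and Wang \cite{NW22}. In transport terms, our source $(F,\rho)$ has two dimensions and our target has one, and we need no nestedness condition of the kind used by Chiappori et al.\ \cite{CMP17}. The passage from submodularity to convexity is due to Lov\'asz \cite{L83} (see also Bach \cite{B19}), and the comparative statics argument to Topkis \cite{T78}. The proof of Theorem \ref{thm:crossing} uses alternating paths in the spirit of Gale and Politof \cite{GP81}, and we borrow the term ``double crossing'' from Chen et al.\ \cite{CIS22}. The recursion resembles Lawler's decomposition \cite{L77} for tardiness scheduling.

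Section \ref{sec:problem} describes the market and the plan. Section \ref{sec:mq} proves the price formula and gives the quantile formulation. Section \ref{sec:quantile} studies the resulting optimization problem, and Section \ref{sec:numerical} presents the recursion. Section \ref{sec:conclude} concludes.

\section{Problem formulation}\label{sec:problem}

\subsection{Financial market}

We use the complete market of \cite{MXY23}. The filtration is generated by a two-dimensional Brownian motion $W=(W_1,W_2)^\top$, and the inflation index follows
\[\frac{\mathrm{d}I(t)}{I(t)}=\mu_I\dd t+\sigma_I\dd W_1(t),\qquad I(0)=1,\quad\sigma_I>0.\]
Cash earns the constant rate $r_0$. An inflation-linked bond and a stock have a constant invertible volatility matrix $\sigma$ and a constant market price of risk $\xi=(\xi_1,\xi_2)^\top$. The nominal pricing kernel is
\[\rho_0(t)=e^{-r_0t-\frac12\Vert\xi\Vert^2t-\xi^\top W(t)}.\]

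\subsection{DC pension plan}

Until the retirement date $T$, the member contributes a fraction $c_0$ of a salary $Y$, which is a geometric Brownian motion driven by $W$. If $\pi(t)$ denotes the amounts held in the risky assets, the account follows
\[\mathrm{d}X(t)=r_0X(t)\dd t+\pi(t)^\top\sigma\big(\xi\dd t+\mathrm{d}W(t)\big)+c_0Y(t)\dd t,\qquad X(0)=x_0.\]
Let $D(t)$ be the market value at $t$ of the remaining contributions. A progressively measurable $\pi$ is admissible if $\int_0^T\Vert\pi(t)\Vert^2\dd t<\infty$ a.s.\ and $X+D\geq0$.

The plan guarantees $X(T)\geq L$, where $L\geq0$ is $\mathcal F_T$-measurable. The real wealth, the real guarantee and the real pricing kernel are
\[Z=\frac{X(T)}{I(T)},\qquad F=\frac{L}{I(T)},\qquad\rho=\rho_0(T)I(T).\]
The following is assumed throughout.

\begin{assumption}\label{ass1}
$\be[\rho|F|]<\infty$, and the conditional law of $\rho$ given $F$ is atomless; that is, $\bp(\rho=g(F))=0$ for every Borel function $g$.
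\end{assumption}

For a constant nominal guarantee this holds whenever $\xi_2\neq0$, since $F$ then depends on $W_1(T)$ only.

The member evaluates real wealth by
\[V(Z)=\int_0^\infty w_z\big(\bp(Z>z)\big)\dd u(z).\]
Here $u$ is continuous and strictly increasing with $u(0)=0$. Each $w_z$ is a continuous, strictly increasing map of $[0,1]$ onto itself, measurable in $z$. No concavity is required. Expected utility is the case $w_z(p)=p$, and rank-dependent utility is the case $w_z=w$. Cumulative prospect theory is obtained, up to a constant, from an $S$-shaped $u$ with $w_z=w_+$ above the reference point and $w_z(p)=1-w_-(1-p)$ below it. We impose a growth condition to keep the value finite.

\begin{assumption}\label{ass2}
There are $K>0$ and $0<\gamma<\delta\leq1$ such that $u(z)\leq K(1+z^\gamma)$ and $w_z(p)\leq Kp^\delta$ for all $z$ and $p$.
\end{assumption}

Fix $\alpha\in(0,1)$. The left TVaR of $Z\geq0$, with quantile function $G$, is
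\[\tvar(Z)=\frac1\alpha\int_0^\alpha G(p)\dd p=\frac1\alpha\int_0^\infty\big(\bp(Z>z)-1+\alpha\big)^+\dd z .\]
The member maximizes $V(Z)$ over admissible strategies, subject to $X(T)\geq L$ and $\tvar(Z)\geq\kappa$.

\section{Martingale method and quantile formulation}\label{sec:mq}

\subsection{Reduction to a static problem}

The process $\rho_0(X+D)$ is a nonnegative local martingale, so $\be[\rho Z]\leq x:=x_0+D(0)$. Conversely, by martingale representation, every $Z\geq0$ with $\be[\rho Z]=x$ is produced by the account $X(t)=\be_t[\rho Z]/\rho_0(t)-D(t)$; see \cite[Section 3.1]{MXY23}. Since the criteria are increasing, the member's problem is equivalent to
\begin{equation}\label{static}
\sup_Z\ V(Z)\qquad\text{s.t.}\qquad\be[\rho Z]\leq x,\quad\tvar(Z)\geq\kappa,\quad Z\geq F .
\end{equation}
The static problem of \cite{MXY23} has this form with $F$ constant, $u$ concave and $w_z(p)=p$.

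\subsection{The price of a distribution}\label{sec:price}

In this subsection $\rho$ may be any positive integrable random variable and $F$ any real random variable, subject to Assumption \ref{ass1}. Let $\mu$ be a law on $\R$ with survival function $S(z)=\mu((z,\infty))$. A payoff $Z\geq F$ can have law $\mu$ only if
\begin{equation}\label{dominates}
S(z)\geq\bp(F>z),\qquad z\in\R .
\end{equation}
For real $s\leq z$ and $y\geq0$, put $\Delta(s,z,y)=\bp(s<F\leq z,\ \rho>y)$, and define
\begin{align}
Q_S(z,y)&=\sup_{s\leq z}\big\{\Delta(s,z,y)-S(s)+S(z)\big\}\geq0,\label{defQ}\\
r_S(z)&=\inf\{y\geq0:Q_S(z,y)=0\}\in[0,\infty],\nonumber\\
C(S)&=\be[\rho F]+\int_\R\int_0^\infty Q_S(z,y)\dd y\dd z .\nonumber
\end{align}

\begin{theorem}[Cheapest payoff above a random bound]\label{thm:price}
Let Assumption \ref{ass1} and \eqref{dominates} hold.
\begin{enumerate}
\item The minimum
\[Z_S=\min\{z\geq F:\ r_S(z)\leq\rho\}\]
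exists a.s. The payoff $Z_S$ has law $\mu$, and $\be[\rho Z_S]=C(S)$.
\item Every $Z\geq F$ with law $\mu$ satisfies $\be[\rho Z]\geq C(S)$. If $C(S)<\infty$, equality holds only if $Z=Z_S$ a.s.
\item Conversely, suppose a random variable $Z$ with law $\mu$ equals $\min\{z\geq F:r(z)\leq\rho\}$ a.s.\ for some function $r:\R\to[0,\infty]$. Then $Z=Z_S$ a.s.
\end{enumerate}
\end{theorem}

One may think of the wealth level $z$ as time. A state joins a queue at time $F$, service is available at the rate $\mu(\mathrm{d}z)$, and the most expensive waiting state is served first. Its payoff is its time of service.

The proof uses two lemmas. Call $(F,\rho,Z)$ a \emph{coupling} if it is defined on some probability space, $(F,\rho)$ has the given joint law, $Z$ has law $\mu$, and $Z\geq F$. Set
\[N_y(z)=1-S(z)-\bp(F\leq z,\ \rho>y),\qquad\overline N_y(z)=\sup_{s\leq z}N_y(s).\]
Then $N_y$ is right-continuous, $N_y(-\infty)=0$, and $Q_S(z,y)=\overline N_y(z)-N_y(z)$. For a coupling, write
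\[J(z,y)=\bp(Z\leq z,\ \rho\leq y),\qquad q(z,y)=\bp(F\leq z<Z,\ \rho>y).\]
Since $Z\geq F$,
\begin{equation}\label{identity}
J(z,y)=N_y(z)+q(z,y),\qquad\be[\rho Z]=\be[\rho F]+\int_\R\int_0^\infty q(z,y)\dd y\dd z .
\end{equation}
As $q\geq0$ and $J$ is nondecreasing in $z$, we have $J(z,y)\geq\overline N_y(z)$, which is the same as $q\geq Q_S$. Hence
\begin{equation}\label{lower}
\be[\rho Z]\geq C(S)\qquad\text{for every coupling.}
\end{equation}

\begin{lemma}\label{lem:noswap}
Suppose a coupling satisfies
\begin{equation}\label{noswap}
\bp(F\leq a,\ Z>b,\ \rho>y)\cdot\bp(a\leq Z\leq b,\ \rho\leq y)=0\qquad\text{for all }a\leq b,\ y\geq0 .
\end{equation}
Then $J(z,y)=\overline N_y(z)$ for all $z$ and $y$.
\end{lemma}

\begin{proof}
Only $J(z,y)\leq\overline N_y(z)$ needs proof. Since $\overline N_y\geq0$, we may assume $J(z,y)>0$. Let $s\leq z$ be the essential supremum of $Z$ on $\{Z\leq z,\ \rho\leq y\}$, so that $J(z,y)=J(s,y)$.

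If $\bp(Z=s,\ \rho\leq y)>0$, then \eqref{noswap} with $a=b=s$ gives $q(s,y)=0$. Thus $J(s,y)=N_y(s)\leq\overline N_y(z)$.

Otherwise, for each $a<s$ there is $b\in[a,s)$ with $\bp(a\leq Z\leq b,\ \rho\leq y)>0$. By \eqref{noswap}, $\bp(F\leq a,\ Z\geq s,\ \rho>y)=0$. Letting $a\uparrow s$ gives
\[q(s-,y)=\bp(F<s\leq Z,\ \rho>y)=0.\]
Therefore $J(s,y)=J(s-,y)=N_y(s-)\leq\overline N_y(z)$.
\end{proof}

\begin{lemma}\label{lem:passage}
If a coupling satisfies $J(z,y)=\overline N_y(z)$ for all $z$ and $y$, then $Z=\min\{z\geq F:r_S(z)\leq\rho\}$ a.s.
\end{lemma}

\begin{proof}
We have $q=Q_S$. Since $q(z,\cdot)$ is nonincreasing and right-continuous, $r_S(z)\leq y$ if and only if $q(z,y)=0$.

We first show that $r_S(Z)\leq\rho$ a.s. Fix $y$. The measure $\bp(Z\in\cdot\,,\ \rho\leq y)$ has distribution function $\overline N_y$. If $r_S(z)>y$, then $N_y(z)<\overline N_y(z)$. So $\overline N_y$ has no jump at $z$ and, by the right-continuity of $N_y$, it is constant just to the right of $z$. The measure therefore vanishes on some interval $[z,z+\ep_z)$. Any union of intervals of this form is the union of countably many of them, so $\bp(r_S(Z)>y\geq\rho)=0$. Taking all rational $y$ proves the claim.

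We next show that, a.s., $r_S(z)>\rho$ for \emph{all} $z\in[F,Z)$. For rational $t$, define the nondecreasing function
\[m_t(f)=\inf\{y\geq0:\ \bp(F\leq f,\ Z>t,\ \rho>y)=0\}.\]
For each $y$, the set $\{f:m_t(f)\leq y\}$ is a countable union of half-lines $(-\infty,f]$ with $m_t(f)\leq y$. Hence $\bp(m_t(F)\leq y<\rho,\ Z>t)=0$. Taking all rational $y$ shows that $\rho\leq m_t(F)$ a.s.\ on $\{Z>t\}$. By Assumption \ref{ass1}, this inequality is strict a.s.

Now fix $\omega$ outside the countably many null sets just found. Let $F(\omega)\leq z<Z(\omega)$ and choose a rational $t\in(z,Z(\omega))$. The event $\{F\leq F(\omega),\ Z>t\}$ is contained in $\{F\leq z<Z\}$. Therefore $r_S(z)\geq m_t(F(\omega))>\rho(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
By \eqref{dominates}, taking $Z$ comonotone with $F$ on an enlarged space gives a coupling. The set of laws of couplings is tight and weakly closed. So some coupling minimizes $\be[\phi(\rho)\phi(Z)]$, where $\phi=\arctan$.

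This coupling satisfies \eqref{noswap}. Suppose not, and let the two disjoint events in \eqref{noswap} both have probability at least $\ep>0$. Let $(F_1,\rho_1,Z_1)$ and $(F_2,\rho_2,Z_2)$ be independent, with the conditional laws of the coupling given the first and the second event. Then
\[\rho_1>\rho_2,\qquad Z_1>Z_2\geq\max\{F_1,F_2\}.\]
From the law of the coupling, remove $\ep$ times each of these two laws, and add $\ep$ times the laws of $(F_1,\rho_1,Z_2)$ and $(F_2,\rho_2,Z_1)$. The result is again the law of a coupling. The objective falls by
\[\ep\,\be\big[(\phi(\rho_1)-\phi(\rho_2))(\phi(Z_1)-\phi(Z_2))\big]>0,\]
a contradiction.

By Lemmas \ref{lem:noswap} and \ref{lem:passage}, the third component of this coupling is a.s.\ the stated function of $(F,\rho)$. It can thus be defined on the original space. Since $q=Q_S$, the first claim follows from \eqref{identity}.

The inequality in the second claim is \eqref{lower}. If equality holds and $C(S)<\infty$, then $q=Q_S$ a.e. The joint distribution functions of $(Z,\rho)$ and $(Z_S,\rho)$ then agree a.e., hence everywhere, and Lemma \ref{lem:passage} gives $Z=Z_S$.

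For the third claim it suffices to verify \eqref{noswap}. If the first event there has positive probability, then $r>y$ on all of $[a,b]$. If the second has, then $r\leq y$ somewhere on $[a,b]$. These cannot both happen.
\end{proof}

\begin{remark}
If $F=0$, then $Q_S(z,y)=(\bp(\rho>y)+S(z)-1)^+$ for $z\geq0$, and $C$ reduces to \eqref{dybvig}. A nonincreasing threshold $r$ gives a payoff of the familiar insured form $\max\{F,g(\rho)\}$. Other thresholds do occur at the optimum. For instance, the smallest maximizer of $u(z)-\rho z$ over $z\geq F$ is the first-passage payoff with $r(z)=\sup_{z'>z}\frac{u(z')-u(z)}{z'-z}$, which increases on the convex part of an $S$-shaped $u$.
\end{remark}

\begin{remark}\label{rem:nonconvex}
Let $F$ equal $0$ or $1$ with equal probabilities. Let $\rho$ be uniform on $(1,3)$ when $F=0$ and on $(19,21)$ when $F=1$. The uniform laws on $\{0,1\}$, $\{\frac12,2\}$ and $\{1,3\}$ have prices $10$, $20.5$ and $13$. The second quantile function is the average of the other two and lies below the third. So the price is in general neither convex nor monotone in the quantile function.
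\end{remark}

\subsection{Quantile formulation and well-posedness}

We return to the pension model, where $F\geq0$ and $\rho$ is log-normal. Survival functions and quantile functions determine each other and have the same pointwise order. We use the former, since $C$ is explicit in them. Let $\sets$ be the set of survival functions that satisfy \eqref{dominates} and $C(S)<\infty$. Write $V(S)$ and $\tvar(S)$ for the values of the criteria. The quantile formulation of \eqref{static} is
\begin{equation}\label{quantile}
\sup_{S\in\sets}\ V(S)\qquad\text{s.t.}\qquad C(S)\leq x,\quad\tvar(S)\geq\kappa .
\end{equation}

\begin{lemma}\label{lem:compact}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and fix $\theta\in(\gamma/\delta,1)$. There is a constant $K_1$ such that, for all $x'\geq1$, $M\geq1$, $z>0$ and $S\in\sets$ with $C(S)\leq x'$,
\[S(z)\leq K_1\Big(\frac{x'}{z}\Big)^\theta,\qquad\int_M^\infty w_z(S(z))\dd u(z)\leq K_1(x')^{\theta\delta}M^{\gamma-\theta\delta},\qquad V(S)\leq K_1(x')^\gamma .\]
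Moreover, the set $\{S\in\sets:C(S)\leq x'\}$ is weakly compact for every $x'\geq0$, and $V$ and $\tvar$ are weakly continuous on it.
\end{lemma}

\begin{proof}
By H\"older's inequality,
\[S(z)\leq\be[\rho\one_{\{Z_S>z\}}]^\theta\,\be[\rho^{-\theta/(1-\theta)}]^{1-\theta},\]
and the first expectation is at most $x'/z$. The second bound follows from Assumption \ref{ass2} and integration by parts. The third follows by splitting the integral defining $V$ at $M=x'$.

The first bound gives tightness, and dominated convergence gives the continuity of $V$ and $\tvar$. For closedness, let $S_n\to S$ weakly with $C(S_n)\leq x'$. A subsequence of $(F,\rho,Z_{S_n})$ converges in law to a coupling for $S$. Its price is at most $x'$ by Fatou's lemma, so $C(S)\leq x'$ by \eqref{lower}.
\end{proof}

\begin{proposition}\label{prop:formulation}
Let Assumptions \ref{ass1} and \ref{ass2} hold. If \eqref{static} is feasible, it has an optimal solution. A payoff is optimal if and only if it equals $Z_S$ for an optimal solution $S$ of \eqref{quantile}.
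\end{proposition}

\begin{proof}
By Theorem \ref{thm:price}, the feasible points of \eqref{quantile} are exactly the laws of the feasible payoffs of \eqref{static}. Lemma \ref{lem:compact} gives existence. Suppose an optimal payoff with survival function $S$ differs from $Z_S$. Then $C(S)<x$, so $Z_S+\ep$ is feasible for small $\ep>0$ and has a strictly larger value, a contradiction.
\end{proof}

The first sentence of this proof applies to any objective and any constraints that depend only on the law of $Z$.

\section{Quantile optimization and optimal solution}\label{sec:quantile}

Remark \ref{rem:nonconvex} shows that the convexity used in \cite{XZ16,X16,MXY23} is lost under a random guarantee. It can be recovered in a different variable.

\subsection{An exact convex reformulation}

\begin{lemma}\label{lem:submodular}
For $S,S'\in\sets$ we have $C(S\vee S')+C(S\wedge S')\leq C(S)+C(S')$. The same relation holds with equality for $V$ and $\tvar$.
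\end{lemma}

\begin{proof}
Fix $(z,y)$. By \eqref{defQ},
\begin{equation}\label{defi}
Q_S(z,y)=S(z)-i(S),\qquad i(S):=\inf_{s\leq z}\{S(s)-\Delta(s,z,y)\}.
\end{equation}
Clearly $i(S\wedge S')=i(S)\wedge i(S')$ and $i(S\vee S')\geq i(S)\vee i(S')$. Add these and integrate. The second claim holds because $V$ and $\tvar$ are integrals of functions of $(z,S(z))$.
\end{proof}

Let $\hat\lambda$ be the unique positive root of $\be[\min\{\rho,\lambda/\alpha\}]=\lambda$. This is the feasibility constant of \cite{MXY23}, computed for the real kernel. For $\nu>0$ and $0\leq\lambda<\hat\lambda$, consider the Lagrangian
\[\lag_{\lambda,\nu}(S)=\nu V(S)+\lambda\tvar(S)-C(S),\qquad S\in\sets .\]

We represent $S$ by the indicator $\one_{\{p<S(z)\}}$ and allow this indicator to take fractional values. Let $\setx$ be the convex set of functions $\chi:\R\times[0,\infty)\to[0,1]$ that are nonincreasing in both variables, right-continuous in the first, and satisfy
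\[\chi(z,p)=1\ \text{ if }p<\bp(F>z),\qquad\chi(z,p)=0\ \text{ if }p\geq1,\qquad\chi(+\infty,p)=0\ \text{ if }p>0.\]
For $t\in(0,1)$, the \emph{level} $S^t(z)=\mathrm{Leb}\{p:\chi(z,p)>t\}$ is a survival function satisfying \eqref{dominates}. Define
\begin{align*}
\widehat C(\chi)&=\be[\rho F]+\int_0^\infty\!\!\int_0^\infty\!\!\int_0^1\sup_{s\leq z}\big\{\chi(z,p)-\chi\big(s,p+\Delta(s,z,y)\big)\big\}\dd p\dd y\dd z,\\
\widehat\lag_{\lambda,\nu}(\chi)&=\nu\int_0^\infty\!\!\int_0^1\chi(z,p)\dd w_z(p)\dd u(z)+\frac\lambda\alpha\int_0^\infty\!\!\int_{1-\alpha}^1\chi(z,p)\dd p\dd z-\widehat C(\chi).
\end{align*}
The integrand of $\widehat C$ is a supremum of linear functions of $\chi$. Hence $\setx_0=\{\chi\in\setx:\widehat C(\chi)<\infty\}$ is convex and $\widehat\lag_{\lambda,\nu}$ is concave on it.

\begin{theorem}[Hidden convexity]\label{thm:convex}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $\nu>0$ and $0\leq\lambda<\hat\lambda$.
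\begin{enumerate}
\item Both maxima in
\[\max_{S\in\sets}\lag_{\lambda,\nu}(S)=\max_{\chi\in\setx_0}\widehat\lag_{\lambda,\nu}(\chi)\]
are attained, and they are equal. A function $\chi\in\setx_0$ is a maximizer if and only if almost all of its levels maximize $\lag_{\lambda,\nu}$.
\item If $S$ maximizes $\lag_{\lambda,\nu}$, then $Z_S$ is optimal for \eqref{static} with $x=C(S)$ and $\kappa=\tvar(S)$.
\item Let $\nu<\nu'$ and $\lambda\leq\lambda'<\hat\lambda$. If $S$ maximizes $\lag_{\lambda,\nu}$ and $S'$ maximizes $\lag_{\lambda',\nu'}$, then $S\leq S'$. For each $\lambda$, the maximizer is unique for all but countably many $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
The variable $\zeta=\min\{\rho/\hat\lambda,1/\alpha\}$ has mean one and is at most $1/\alpha$. By the dual representation of TVaR,
\[\tvar(S)\leq\be[\zeta Z_S]\leq C(S)/\hat\lambda .\]
With Lemma \ref{lem:compact} this gives
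\[\lag_{\lambda,\nu}(S)\leq\nu K_1(1\vee C(S))^\gamma-(1-\lambda/\hat\lambda)\,C(S).\]
So $C$ is bounded along a maximizing sequence. Lemma \ref{lem:compact}, which also shows that $C$ is lower semicontinuous, then yields a maximizer.

Next take $\chi\in\setx$ and fix $(z,y)$. Put $h(p)=\inf_{s\leq z}\chi(s,p+\Delta(s,z,y))$, and let $i$ be as in \eqref{defi}. By \eqref{dominates}, $i(S^t)\geq0$. If $h(p)>t$, then $p+\Delta(s,z,y)\leq S^t(s)$ for all $s\leq z$, so $p\leq i(S^t)$. If $p<i(S^t)$, then $\chi(s,p+\Delta(s,z,y))>t$ for all $s\leq z$, so $h(p)\geq t$. Thus
\[\mathrm{Leb}\{h>t\}\leq i(S^t)\leq\mathrm{Leb}\{h\geq t\}.\]
Integrating over $t$ gives $\int_0^1i(S^t)\dd t=\int_0^1h(p)\dd p$. Since also $\int_0^1S^t(z)\dd t=\int_0^1\chi(z,p)\dd p$, we obtain $\widehat C(\chi)=\int_0^1C(S^t)\dd t$. Tonelli's theorem gives the same decomposition for the two linear terms, which are finite on $\setx_0$ by the bounds above. Hence
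\[\widehat\lag_{\lambda,\nu}(\chi)=\int_0^1\lag_{\lambda,\nu}(S^t)\dd t,\qquad\chi\in\setx_0 .\]
All levels of $\one_{\{p<S(z)\}}$ equal $S$, so the first claim follows.

For the second claim, every feasible $S'$ satisfies
\[\nu V(S')\leq\lag_{\lambda,\nu}(S')-\lambda\kappa+x\leq\lag_{\lambda,\nu}(S)-\lambda\kappa+x=\nu V(S).\]

For the third, Lemma \ref{lem:submodular} and the optimality of $S$ give
\[\lag_{\lambda,\nu}(S\vee S')-\lag_{\lambda,\nu}(S')\geq\lag_{\lambda,\nu}(S)-\lag_{\lambda,\nu}(S\wedge S')\geq0 .\]
Since $\tvar$ is increasing and $S'$ is optimal,
\[0\geq\lag_{\lambda',\nu'}(S\vee S')-\lag_{\lambda',\nu'}(S')\geq(\nu'-\nu)\big(V(S\vee S')-V(S')\big).\]
As $V$ is strictly increasing, $S\vee S'=S'$.

Finally, suppose $S_1\neq S_2$ both maximize $\lag_{\lambda,\nu}$. By Lemma \ref{lem:submodular}, so do $S_1\wedge S_2$ and $S_1\vee S_2$. The open interval $(V(S_1\wedge S_2),V(S_1\vee S_2))$ is nonempty. By the monotonicity just proved, intervals arising from different $\nu$ are disjoint. So only countably many $\nu$ are of this kind.
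\end{proof}

\subsection{Risk-averse members}

For a risk-averse member the Lagrangian splits into scalar problems, one for each wealth level. Let $u$ be concave with right derivative $u'$, and let $w_z=w$. For an event $A$, set
\[f_z(A)=\nu u'(z)w(\bp(A))+\frac\lambda\alpha\big(\bp(A)-1+\alpha\big)^+-\be[\rho\one_A],\]
and write $A(z,y)=\{F>z\}\cup\{\rho<y\}$.

\begin{proposition}\label{prop:averse}
In the setting of Theorem \ref{thm:convex}, let $u$ be concave and $w_z=w$ convex. Then $S\in\sets$ maximizes $\lag_{\lambda,\nu}$ if and only if, for a.e.\ $z>0$, we have $\{Z_S>z\}=A(z,y)$ a.s.\ for some $y\in[0,\infty]$ that maximizes $y\mapsto f_z(A(z,y))$.
\end{proposition}

\begin{proof}
We have $\lag_{\lambda,\nu}(S)=\int_0^\infty f_z(\{Z_S>z\})\dd z$. Among the events of a given probability that contain $\{F>z\}$, the a.s.\ unique cheapest one has the form $A(z,y)$. So the events in the statement are exactly the maximizers of $f_z$ over $A\supset\{F>z\}$. By continuity in $y$ there is a largest one, $A_z$. It remains to show that $\max\lag_{\lambda,\nu}=\int_0^\infty f_z(A_z)\dd z$, and the inequality ``$\leq$'' is clear.

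Let $z<z'$. The convexity of $w$, the concavity of $u$ and the optimality of $A_{z'}$ give, in turn,
\[f_z(A_z\cup A_{z'})-f_z(A_z)\geq f_z(A_{z'})-f_z(A_z\cap A_{z'})\geq f_{z'}(A_{z'})-f_{z'}(A_z\cap A_{z'})\geq0 .\]
Hence $A_{z'}\subset A_z$ a.s. For $M>0$, let $Z(\omega)$ be the supremum of $F(\omega)$ and the rationals $z\in(0,M)$ with $\omega\in A_z$. Then $\{Z>z\}=A_z$ a.s.\ for all but countably many $z\in(0,M)$, and $\{Z>z\}=\{F>z\}$ for $z\geq M$. By \eqref{lower},
\[\max\lag_{\lambda,\nu}\geq\int_0^Mf_z(A_z)\dd z+\int_M^\infty f_z(\{F>z\})\dd z .\]
Let $M\to\infty$.
\end{proof}

\subsection{The scope of the convexification}

A criterion that is an expectation in a second unit enters the Lagrangian through a state-dependent cost $c(\omega,z)$, in place of $\rho(\omega)z$. We now determine the costs for which the structure above persists.

Fix $M>0$, and let $\mathcal K$ be a set of continuous functions on $[0,M]$. Call $c$ a \emph{random cost} if it is a random element of $C[0,M]$ with values in $\mathcal K$ and $\be\Vert c\Vert_\infty<\infty$. For laws on $[0,M]$, define
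\[C_c(S)=\inf\{\be[c(Z)]:\ Z\text{ has survival function }S\},\qquad\widehat C_c(\chi)=\int_0^1C_c(S^t)\dd t .\]
Here $\chi$ ranges over the elements of $\setx$, formed with $F=0$, that vanish for $z\geq M$.

\begin{definition}
The family $\mathcal K$ is \emph{double crossing} if, for each difference $d$ of two of its members and all $z_1\leq z_2\leq z_3\leq z_4$ in $[0,M]$,
\begin{equation}\label{crossing}
\min\{d(z_2),d(z_4)\}\leq\max\{d(z_1),d(z_3)\}.
\end{equation}
\end{definition}

In words, no difference crosses a level three times. This holds if every difference is quasi-concave or quasi-convex. The classical quantile method concerns the special case of monotone differences.

\begin{theorem}\label{thm:crossing}
For a family $\mathcal K\subset C[0,M]$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal K$ is double crossing.
\item[(b)] For every random cost $c$ and all $S,S'$, $\ C_c(S\vee S')+C_c(S\wedge S')\leq C_c(S)+C_c(S')$.
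\item[(c)] For every random cost $c$, the functional $\widehat C_c$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $|C_c-C_{c'}|\leq\be\Vert c-c'\Vert_\infty$. Since the probability space is atomless, $C_c$ is therefore a uniform limit of functionals $C_{c'}$, where $c'$ takes finitely many values in $\mathcal K$ with rational probabilities. Every payoff with quantile function $G$ can be written as $G(U)$ with $U$ uniform. Comparing $G(U)$ with $G'(U)$ shows that each $C_{c'}$, and hence $C_c$, is bounded and uniformly continuous for the distance $\Vert G-G'\Vert_{L^1}=\Vert S-S'\Vert_{L^1}$.

\medskip
(a)$\Rightarrow$(b). By these continuity properties, we may assume that $c$ equals $c_1,\dots,c_n$ on $n$ equally likely events, and that both quantile functions are constant on the intervals $(\frac{i-1}n,\frac in]$. By Birkhoff's theorem on doubly stochastic matrices, $nC_c$ then equals
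\[f(\mathbf z)=\min_{\tau}\sum_{i=1}^nc_{\tau(i)}(z_i),\qquad z_1\leq\dots\leq z_n,\]
where $\tau$ runs over the permutations.

It is enough to treat two sorted vectors, each obtained from their minimum by raising one coordinate. Indeed, one can pass from $\mathbf z\wedge\mathbf z'$ to $\mathbf z$ through sorted vectors $\mathbf a^k$, raising one coordinate at a time from the top down. Pass to $\mathbf z'$ through $\mathbf b^l$ in the same way. The inequalities for the unit squares of the grid $(\mathbf a^k\vee\mathbf b^l)_{k,l}$ add up to the one required.

So let one coordinate take the values $A<A'$ and a later one the values $B<B'$, where $A'\leq B$. With the other $n-2$ coordinates suppressed, we must show that
\begin{equation}\label{square}
f(A,B)+f(A',B')\leq f(A',B)+f(A,B').
\end{equation}
Regard the $n-2$ fixed coordinates and $A,A',B,B'$ as $n+2$ distinct vertices, placed on a circle in increasing order. Take optimal assignments for the two terms on the right of \eqref{square}. For each state $k$, draw an edge, possibly a loop, between the two vertices it receives. Its weight is the sum of the values of $c_k$ at its ends. The total weight is the right side of \eqref{square}. The vertices $A,A',B,B'$ have degree one and all others have degree two. So the graph consists of cycles and two disjoint paths.

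Suppose first that no path joins $A$ to $B$. Orient each path from its end in $\{A,B\}$ to its end in $\{A',B'\}$, and orient each cycle. The tails of the edges form an assignment for $(A,B)$, and the heads form one for $(A',B')$. This proves \eqref{square}.

Suppose next that one path joins $A$ to $B$, so that the other joins $A'$ to $B'$. Their ends alternate on the circle. If edges are drawn as chords, an edge of one path must then cross an edge of the other. Thus there are four vertices, in order, with values $v_1\leq v_2\leq v_3\leq v_4$, such that a state $k$ joins the first and third, and a state $l$ on the other path joins the second and fourth. By \eqref{crossing} for $d=c_k-c_l$, there are an end $v$ of edge $k$ and an end $v'$ of edge $l$ with $d(v')\leq d(v)$. Exchange these two ends. The degrees are unchanged, and the total weight changes by $d(v')-d(v)\leq0$. Each of the two new edges joins a piece of the first path to a piece of the second. So $A$ is no longer joined to $B$, and the previous case applies.

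\medskip
(b)$\Rightarrow$(a). Suppose that \eqref{crossing} fails for $d=c_1-c_2$. Let $c$ equal $c_1$ or $c_2$ with equal probabilities. For two-point laws as above,
\[f(v,v')=c_2(v)+c_2(v')+\min\{d(v),d(v')\}.\]
The vectors $(z_2,z_3)$ and $(z_1,z_4)$ have minimum $(z_1,z_3)$ and maximum $(z_2,z_4)$, and
\begin{multline*}
f(z_1,z_3)+f(z_2,z_4)-f(z_2,z_3)-f(z_1,z_4)\\
=\min\{d(z_2),d(z_4)\}-\max\{d(z_1),d(z_3)\}>0 .
\end{multline*}
So (b) fails.

\medskip
(b)$\Leftrightarrow$(c). This is the argument of Lov\'asz \cite{L83}. The average of the indicators of $S$ and $S'$ has the levels $S\vee S'$ and $S\wedge S'$, each for half of the values of $t$. So (c) implies (b).

For the converse, first let $\chi$ and $\chi'$ take values in the multiples of $1/k$. Each is the average of the indicators of $k$ levels. Sort these $2k$ survival functions pointwise by bubble sort, replacing a pair by its minimum and maximum at each step. This preserves the sum of the indicators and, by (b), does not increase the total cost. It ends with the levels of $(\chi+\chi')/2$. Hence $2\widehat C_c(\frac{\chi+\chi'}2)\leq\widehat C_c(\chi)+\widehat C_c(\chi')$. Since
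\[\int_0^1\Vert S^t-S'^{\,t}\Vert_{L^1}\dd t=\Vert\chi-\chi'\Vert_{L^1},\]
the functional $\widehat C_c$ is continuous in $L^1$. Approximating $\chi$ by $\lceil k\chi\rceil/k$ gives midpoint convexity in general, and continuity then gives convexity.
\end{proof}

\begin{remark}\label{rem:scope}
The following families, indexed by the state, are double crossing. In the last two, $U$ is continuous on $[0,\infty)$ and twice differentiable on $(0,\infty)$.
\begin{itemize}
\item $c(z)=\rho\max\{z,F\}$. Each difference is constant at first and then changes direction at most once.
\item $c(z)=\rho z-U(Iz)$ with $I>0$, when $v^2U''(v)$ is monotone, as it is for a power utility. This is a utility of wealth in a second unit. Each difference is convex or concave.
\item $c(z)=\rho z-U(z+L)$ with $L\geq0$, when $U'$ is convex. This is a prudent utility relative to a second benchmark. Again each difference is convex or concave.
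\end{itemize}
The family $c(z)=\rho z+(L-z)^+$, which arises from a TVaR constraint relative to a second benchmark, is not double crossing. For $(\rho,L)=(\frac32,2)$ and $(1,1)$, the difference takes the values $1,\frac32,1,\frac32$ at $z=0,1,2,3$.
\end{remark}

\section{Numerical method}\label{sec:numerical}

Theorem \ref{thm:convex} solves \eqref{static} for the pairs $(x,\kappa)$ that are generated by multipliers. As the problem is not concave, we do not claim that all pairs arise in this way. The first-passage structure gives a method that covers all of them.

Choose $M\geq1$ with $\bp(F\leq M)\geq\alpha$, and an integer $N$. Put $z_k=kM/N$ for $0\leq k\leq N$. On $\{F\leq M\}$, let $j$ be the least index with $z_j\geq F$, and set $F_N=z_j$. On $\{F>M\}$, set $j=\infty$ and $F_N=F$. For $r=(r_0,\dots,r_{N-1})\in[0,\infty]^N$, define
\[Z^r=\min\{z_k:\ k\geq j,\text{ and }k=N\text{ or }r_k\leq\rho\}\ \text{ on }\{F\leq M\},\qquad Z^r=F\ \text{ otherwise}.\]
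For $h\in[0,1]$, let
\[g_k(h)=\Big(\frac{M}{N\alpha}(\alpha-h)^+,\ \int_{z_k}^{z_{k+1}}w_z(1-h)\dd u(z)\Big).\]
Up to an additive constant that does not depend on $r$, the triple $(\be[\rho Z^r],\tvar(Z^r),V(Z^r))$ equals
\begin{equation}\label{triple}
\Big(\be[\rho(Z^r-F_N)],\ \sum_{k<N}g_k\big(\bp(Z^r\leq z_k)\big)\Big)\in\R^3 .
\end{equation}

Let $\mathcal Y$ consist of $0$, $\infty$ and the quantiles $F_\rho^{-1}(i/N^2)$ for $0<i<N^2$. Take integers $0\leq a\leq b\leq N$, a threshold $y\in\mathcal Y$, and $0\leq m\leq1-\bp(a\leq j<b,\ \rho\geq y)$. Define finite subsets of $\R^3$ by $\mathcal R(a,a,y,m)=\{0\}$ and, for $a<b$,
\begin{equation}\label{recursion}
\mathcal R(a,b,y,m)=\bigcup_{a\leq k<b}\ \bigcup_{y'\in\mathcal Y,\ y'\geq y}\Big[\big(e,g_k(m')\big)+\mathcal R(a,k,y',m)+\mathcal R(k+1,b,y',m')\Big],
\end{equation}
where the sums are Minkowski sums and
\[e=\be\big[\rho\,(z_b-F_N)\one_{\{a\leq j<b,\ y\leq\rho<y'\}}\big],\qquad m'=m+\bp(a\leq j\leq k,\ \rho\geq y').\]

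\begin{lemma}\label{lem:recursion}
$\mathcal R(0,N,0,0)$ is the set of the triples \eqref{triple} with $r\in\mathcal Y^N$. The vector $r$ is recovered by setting $r_k=y'$ at each step of \eqref{recursion}.
\end{lemma}

\begin{proof}
Take thresholds $r_a,\dots,r_{b-1}\geq y$ in $\mathcal Y$. On the event $E=\{a\leq j<b,\ \rho\geq y\}$, let $\tau$ be the first $l\in[j,b)$ with $r_l\leq\rho$, and let $\tau=b$ if there is none. We show by induction on $b-a$ that $\mathcal R(a,b,y,m)$ consists of the vectors
\[\Big(\be[\rho(z_\tau-F_N)\one_E],\ \sum_{a\leq l<b}g_l\big(m+\bp(E,\ \tau\leq l)\big)\Big).\]
Let $y'=r_k$ be a smallest threshold, and split $E$ into three parts.
\begin{itemize}
\item States with $\rho<y'$ have $\tau=b$. They contribute $e$ to the cost and nothing to the probabilities.
\item States with $\rho\geq y'$ and $j\leq k$ have $\tau\leq k$. Those with $j=k$ cost nothing, and the others form the problem $(a,k,y',m)$. Consequently the argument of $g_k$ is $m'$.
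\item States with $\rho\geq y'$ and $j>k$ form the problem $(k+1,b,y',m')$.
\end{itemize}
The only restriction on the thresholds on either side of $k$ is that they are at least $y'$. This is \eqref{recursion}.
\end{proof}

In the next theorem, an \emph{operation} is an arithmetic operation, a comparison, a rounding or an evaluation of the data. The data are the quantiles of $\rho$, the number $\be[\rho F_N]$, and the probabilities and integrals that appear in \eqref{recursion}.

\begin{theorem}[Global solution at every budget]\label{thm:algorithm}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let the functions $w_z$ be H\"older continuous, uniformly in $z$. Suppose \eqref{static} is feasible, with value $v$. For each $\ep\in(0,1)$, one can compute a payoff $Z\geq F$ with
\[V(Z)\geq v-\ep,\qquad\tvar(Z)\geq\kappa,\qquad\be[\rho Z]\leq x+\ep .\]
The number of operations is bounded by a polynomial in $1/\ep$ that depends on the model.
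\end{theorem}

\begin{proof}
Put $\eta=\ep/(3+2\be[\rho])$, and let $Z^*$ be optimal. By Lemma \ref{lem:compact}, we can choose $M$, polynomially bounded in $1/\eta$, such that $\bp(Z^*\leq M)\geq\alpha$ and $V(Z^*\wedge M)\geq v-\eta$. Then $\tvar(Z^*\wedge M)\geq\kappa$ and $\bp(F\leq M)\geq\alpha$.

We first show that some $Z^r$ with $r\in\mathcal Y^N$ is nearly optimal. Let $Z_1$ be $Z^*\wedge M$ rounded up to the grid on $\{F\leq M\}$, and let $Z_1=F$ elsewhere. Then
\[\max\{F_N,\ Z^*\wedge M\}\leq Z_1\leq Z^*+M/N .\]
The bound $F_N$ is a function of $F$, so it satisfies Assumption \ref{ass1}. Theorem \ref{thm:price} replaces $Z_1$ by a first-passage payoff $Z_2\geq F_N$ with the same law and no greater price. The variables $Z_2\vee M\geq F\vee M$ have the same law, so they are equal a.s. Hence $Z_2=F$ on $\{F>M\}$ and $Z_2$ lies on the grid elsewhere. Thus $Z_2=Z^r$ for some $r\in[0,\infty]^N$.

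Round each $r_k$ up to a point of $\mathcal Y$. This can only raise the payoff. It changes the payoff by at most $M$, on an event of probability at most $N\cdot N^{-2}$. So there is $r\in\mathcal Y^N$ with
\begin{equation}\label{witness}
V(Z^r)\geq v-\eta,\qquad\tvar(Z^r)\geq\kappa,\qquad\be[\rho Z^r]\leq x+\frac{M\be[\rho]}N+M\sqrt{\frac{\be[\rho^2]}N}.
\end{equation}

Now run \eqref{recursion} with $m'-m$, $e$ and the first component of $g_k$ rounded down to multiples of $N^{-2}$. For each $(a,b,y,m)$ and each value of the first two coordinates, keep only an entry with the largest third coordinate, together with the choices that produced it. The first two coordinates are at most $M\be[\rho]$ and $M$. So the number of entries, and the number of operations, are polynomial in $M$ and $N$.

Each complete sequence of choices has $N$ steps. Each argument of $g_k$ is a sum of at most $N$ rounded terms, so its error is at most $1/N$. Let $K_2$ and $\beta$ be the H\"older constant and exponent of the $w_z$. The errors in the price, the TVaR and the value are then at most
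\[\frac1N,\qquad\frac1N+\frac M{\alpha N},\qquad K_2\,u(M)N^{-\beta}.\]
Choose $N$, polynomially bounded in $1/\eta$, so that each of these and the excess cost in \eqref{witness} is at most $\eta$.

Among the final entries with computed price at most $x+2\eta$ and computed TVaR at least $\kappa-\eta$, select one with the largest computed value. By \eqref{witness}, such an entry exists and its computed value is at least $v-2\eta$. Its payoff has true price at most $x+3\eta$, TVaR at least $\kappa-2\eta$, and value at least $v-3\eta$. Adding the constant $2\eta$ gives the required $Z$.
\end{proof}

\section{Conclusion}\label{sec:conclude}

We extended the quantile method to a random guarantee, under the condition that the pricing kernel is conditionally atomless. The cheapest payoffs are exactly the first-passage payoffs, and the price of a distribution is explicit. Submodularity of this price takes the place of the linearity of Dybvig's formula. For a DC plan with a nominal guarantee, whose preferences and TVaR constraint concern real wealth and satisfy a growth condition, this gives a convex form of the Lagrangian problem. For H\"older continuous weighting it also gives a global approximation scheme.

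One natural case remains open, in which the TVaR constraint and a general probability weighting refer to different benchmarks. By Theorem \ref{thm:crossing} and Remark \ref{rem:scope}, the convexification used here can fail for that problem.

\end{document}
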